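\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\La}{\Lambda}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\sA}{{\mathcal A}}
\newcommand{\sH}{{\mathcal H}}
\newcommand{\bsq}{{\vrule height .9ex width .8ex depth -.1ex }}

\begin{document}
\begin{center}
{\large\bf How Simple Can the Honeycomb of a Lattice Intersection Be?}\\[\baselineskip]
Claude. Autonomous unpublished manuscript\\[\baselineskip]
{\bf ABSTRACT}
\end{center}

Superposing the Voronoi tessellations of $r$ lattices with an $n$-dimensional intersection cuts $\RR^n$ into a periodic honeycomb. Sloane and Beferull-Lozano found that three cubic lattices meeting in $D_4$ produce only four types of cell, and asked how complicated the $E_8$ honeycomb is. This paper shows that their example is extremal. For $r\ge2$ congruent cubic lattices, no two sharing an axis, the number of types (orbits of cells under symmetries) exceeds $1+rn/27$. It is also at least $\max\{5,r+2\}$, except for two or three of the lattices in the $D_4$ example. The fifteen cubic lattices meeting in $E_8$ produce exactly 256 types, all equally likely. These cells are described and the mean squared quantizing error is calculated. The corresponding honeycombs for the 16-dimensional Barnes-Wall lattice and the Leech lattice have more than $10^{20}$ and $10^{66}$ types respectively.

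\section{Introduction}

Let $\La_1,\ldots,\La_r$ be lattices in $\RR^n$ whose intersection $\La$ is $n$-dimensional, and let $Q_i(x)$ be the point of $\La_i$ nearest to $x$. The regions on which all the $Q_i$ are constant are the {\em cells} of a {\em honeycomb}. Two cells have the same {\em type} if a symmetry of the honeycomb takes one to the other. We write $k$ for the number of types.

These honeycombs were introduced in \cite{SB}, where four of them are worked out. Those for the hexagonal, body-centered cubic and $D_4$ lattices each have four equally likely types, a coincidence that is only partly explained there. The same paper writes the $E_8$, Barnes-Wall and Leech lattices as intersections of cubic lattices, by splitting the minimal vectors of the dual lattice into coordinate frames, but leaves their honeycombs undetermined.

Could there be examples as simple as $D_4$ in higher dimensions? Call $\La_1,\ldots,\La_r$ a {\em cubic family} if they are congruent cubic lattices with an $n$-dimensional intersection, and no two have an axis in common. The splittings just mentioned always give cubic families. The condition on axes excludes the trivial device of adding the same summand $\ZZ$ to every $\La_i$.

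\begin{theorem}\label{T1}
For a cubic family with $r\ge2$:

{\rm (a)} $k\ge\max\{5,r+2\}$, unless $n=4$ and the family is similar to two or three of the cubic lattices meeting in $D_4$, in which case $k=r+1$;

{\rm (b)} $k>1+rn/27$.
\end{theorem}

The value 5 is attained in the plane. Take $\La_1=(2+i)\ZZ[i]$ and $\La_2=(2-i)\ZZ[i]$. Modulo $\La$, a cell is determined by $Q_1-Q_2$, which can be any of the 21 Gaussian integers inside the octagon with vertices $\pm3$, $\pm3i$, $\pm2\pm2i$. These form five orbits, of norms 0, 1, 2, 4 and 5.

The next result accounts for all three four-cell examples in \cite{SB} and settles the cubic $E_8$ case. Let $\Phi$ be an irreducible reduced root system of rank $n$. The hyperplanes on which some $(\alpha,x)$, $\alpha\in\Phi$, is an odd integer cut out a honeycomb $\sH(\Phi)$. The hexagonal, body-centered cubic and $D_4$ honeycombs are those of $G_2$, $C_3$ and $D_4$. The fifteen cubic lattices meeting in $E_8$ give $\sH(E_8)$. Let $m_0,\ldots,m_n$ be the marks on the extended Dynkin diagram, and call a set $J$ of nodes {\em admissible} if $\sum_{i\notin J}m_i$ is odd.

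\begin{theorem}\label{T2}
The types in $\sH(\Phi)$ correspond to the orbits of the $2^n$ admissible sets under the symmetries of the extended diagram. A cell of type $J$ is congruent to the union of the images of the fundamental alcove under the finite reflection group $W_J$. The probability of a type is $2^{-n}$ times the size of its orbit. In particular $G_2$, $C_3$, $D_n$ $(n\ge4)$ and $E_8$ have respectively $4$, $4$, $2^{n-2}$ and $256$ types, all equally likely.
\end{theorem}

For the larger lattices we use a bound on volumes, which also applies to components such as $A_2^{n/2}$ and $D_4^{n/4}$. Let $\bar V$ be the geometric mean of the volume of the cell containing a random point.

\begin{theorem}\label{T3}
Let $\La_1,\ldots,\La_r$ be congruent lattices with an $n$-dimensional intersection. Suppose each is written as an orthogonal direct sum, so that any two summands from different lattices span subspaces meeting only in $0$. Let $\sigma^2$ be the mean squared error per dimension of $Q_1$, and let $\ell$ be the greatest distance between points of $\La_1$ whose Voronoi cells share a facet. Then
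\begin{equation}\label{Evol}
\bar V^{-2/n}\ \ge\ \frac{r}{2\pi e\,\sigma^2}+\frac{r^2}{2e\,\ell^2}\,.
\end{equation}
The same holds if each $\La_i$ is replaced by an arbitrary translate.
\end{theorem}

When translates are allowed, the constant $1/(2e)=0.183\ldots$ cannot be raised above $2/e^2=0.270\ldots$. Table~\ref{TS} collects the numerical results.

\begin{table}[htb]
$$
\begin{array}{cccc}
\mbox{Intersection} & \mbox{Cubic lattices} & \mbox{Types} & \mbox{Sections}\\[.05in]
D_4 & 2\mbox{ or }3 & 3\mbox{ or }4 & 4\\
D_n^\ast\ (n\ge4\mbox{ even}) & n-1 & 2^{n-2} & 3,5\\
E_8 & 15 & 256 & 5,6\\
BW_{16} & 135 & >10^{20} & 3\\
\mbox{Leech} & 4095 & >10^{66} & 3
\end{array}
$$
\caption{Numbers of cell types for some cubic families.}\label{TS}
\end{table}

Several ingredients are classical. The count in Theorem~\ref{T2} is a form of the fact that a doubled alcove contains $2^n$ alcoves, which underlies Peterson's enumeration of the abelian ideals of a Borel subalgebra \cite{Kos,CP,Sut}. The construction of a cell by reflecting an alcove extends Conway and Sloane's description of the Voronoi cells of root lattices \cite{CS}. The proof of Theorem~\ref{T3} combines de Bruijn's identity \cite{Stam} with the familiar averaging of uncorrelated quantization errors (cf.\ \cite{GVT}). There are exact formulae for the number of regions of a periodic hyperplane arrangement in terms of its coincidences \cite{ERS,Moci}, whereas (\ref{Evol}) needs no information about these. Lower bounds in a similar spirit are known for finite arrangements \cite{Beck} and for those arising from graphs \cite{GKKS}. We know of no earlier lower bounds for the number of types.

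Section 2 fixes notation. Sections 3, 4 and 5 prove Theorems~\ref{T3}, \ref{T1} and \ref{T2}, in that order. Section 6 analyzes the $E_8$ quantizer, and the last section lists what remains open.

\section{Notation}

Cells are open, and logarithms are natural. Let $V$ be the volume of $\RR^n/\La$ and $N$ the number of cells modulo $\La$. Choose one representative of each of these $N$ classes. Let $C$ be a random representative, with probability proportional to its volume, and let $X$ be uniform in $C$. Then $X$ is uniform modulo $\La$, and $\log\bar V=\EE\log\mathrm{vol}\,C$. The entropy of $C$ is
\begin{equation}\label{EH}
H=\log(V/\bar V)\le\log N .
\end{equation}
The figure of merit used in \cite{SB} is $G=\EE\|X-c\|^2/(n\bar V^{2/n})$, where $c$ is the centroid of $C$.

In Sections 3 and 4 cubic families are scaled to have side 1. Let $A_i$ be the set of $2n$ unit vectors in $\La_i$, and $A=\bigcup A_i$. The honeycomb is cut out by the {\em walls} $(a,x)\in\ZZ+\frac12$, $a\in A$, and $\La$ consists of the points with all $(a,x)\in\ZZ$.

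A symmetry permutes the walls, so its linear part preserves $A$. That linear part is therefore itself a symmetry, and the translation part lies in $\La$. Thus the symmetry group is $\La\rtimes\mathrm{Aut}(A)$, with $\mathrm{Aut}(A)\subseteq\mathrm{Aut}(\La)$. In particular
\begin{equation}\label{Ek}
k\ge N/|\mathrm{Aut}(\La)| .
\end{equation}

\section{The volumes of the cells}

We blur $X$ with Gaussian noise and estimate how well the cell allows the noise to be recovered. Let $Z$ be a standard Gaussian vector independent of $X$, fix $t>0$, and put
$$Y=X+tZ,\qquad \epsilon_i(x)=Q_i(x)-x,\qquad \bar\epsilon_i(y)=\EE\,\epsilon_i(y+tZ).$$
Each $\epsilon_i$ has mean zero, since Voronoi cells are centrally symmetric.

\begin{lemma}\label{L1}
$\EE\|\epsilon_i(X)-\bar\epsilon_i(Y)\|^2\le n\min\{\sigma^2,\ \ell t/\sqrt\pi\}$.
\end{lemma}

\paragraph{Proof.}
We drop the subscript. Modulo $\La$, the point $Y$ is uniform and independent of $Z$. So the left side is the mean conditional variance of $\epsilon(X)$ given $Y\bmod\La$, and is at most $n\sigma^2$. It also equals $\frac12\EE\,\phi(\sqrt2\,tZ)$, where
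$$\phi(d)=\EE\|\epsilon(X+d)-\epsilon(X)\|^2=-2\,\EE\bigl(\epsilon(X+d)-\epsilon(X),\,\epsilon(X)\bigr).$$

Now $\epsilon(X+d)-\epsilon(X)$ equals $-d$ plus the sum of the jumps $v$ made by $Q$ along the segment from $X$ to $X+d$. The term $-d$ contributes nothing to the last expectation. Every jump is a lattice vector, so $|(v,\epsilon(X))|\le\|v\|^2/2$. Hence $\phi(d)$ is at most the expected sum of the $\|v\|^2$.

Let the Voronoi cell have volume $V_0$, and let $S_v$ be the area of its facet orthogonal to $v$ on the side of $v$. The expected number of jumps equal to $v$ is $S_v\max\{(v,d),0\}/(\|v\|V_0)$. Its average over $d=\sqrt2\,tZ$ is $tS_v/(\sqrt\pi V_0)$. Dividing the Voronoi cell into pyramids gives $\sum_v\|v\|S_v=2nV_0$. Therefore
$$\tfrac12\EE\,\phi(\sqrt2\,tZ)\le\frac{t}{2\sqrt\pi V_0}\sum_v\|v\|^2S_v\le\frac{n\ell t}{\sqrt\pi}\,.\quad\bsq$$

\paragraph{Proof of Theorem \ref{T3}.}
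The function $\epsilon_i$ is a sum of terms, one for each summand of $\La_i$, and each term depends only on the projection of $x$ onto the span of that summand. So the frequencies in its Fourier series on $\RR^n/\La$ are nonzero vectors in these spans. By hypothesis, different $\epsilon_i$ have no frequency in common. This remains true if the lattices are translated.

Conditionally on $Z$, the $r$ terms of
$$\eta=\frac1r\sum_i\bigl(\epsilon_i(X)-\bar\epsilon_i(Y)\bigr)$$
are therefore orthogonal and have mean zero. By Lemma~\ref{L1},
$$\EE(Z,\eta)=0,\qquad \EE\|\eta\|^2\le n\nu(t),\qquad \nu(t)=\frac1r\min\{\sigma^2,\ell t/\sqrt\pi\}.$$
The vector
$$\Psi=tZ-\eta=Y-\frac1r\sum_i\bigl(Q_i(X)-\bar\epsilon_i(Y)\bigr)$$
is a function of $(C,Y)$. So the Cauchy-Schwarz inequality gives
$$\EE\bigl\|\EE[Z\mid C,Y]\bigr\|^2\ge\frac{(\EE(Z,\Psi))^2}{\EE\|\Psi\|^2}\ge\frac{nt^2}{t^2+\nu(t)}\,.$$

Let $h(t)$ be the differential entropy of $Y$ given $C$. De Bruijn's identity \cite{Stam}, applied to each cell, says that the left side above equals $t\,h'(t)$. Also $h(t)\ge\log\bar V$ for all $t>0$, since independent noise cannot lower entropy. Finally, $Y-Q_1(X)$ has mean square $n(t^2+\sigma^2)$, so $h(t)$ is at most the entropy of the spherical Gaussian with that mean square. Together these give
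$$\frac1n\log\bar V+\int_0^T\frac{t\,dt}{t^2+\nu(t)}\ \le\ \frac12\log\bigl(2\pi e(T^2+\sigma^2)\bigr).$$
Put $\beta=\pi r\sigma^2/\ell^2$ and split the integral at $t_0=\sqrt\pi\sigma^2/\ell$. For $T>t_0$ it equals
$$\log(1+\beta)+\frac12\log\frac{T^2+\sigma^2/r}{(1+\beta)\sigma^2/r}\,.$$
Letting $T\to\infty$ we get $\bar V^{-2/n}\ge r(1+\beta)/(2\pi e\sigma^2)$, which is (\ref{Evol}).~~~$\bsq$

\subsection*{Examples}

For a cubic family $\sigma^2=1/12$ and $\ell=1$. So (\ref{Evol}) and (\ref{EH}) give
\begin{equation}\label{Ecub}
N\ge e^H\ge V\left(\frac{r(r+12/\pi)}{2e}\right)^{n/2}.
\end{equation}
The lattice data below are from \cite{SPLAG}.

(i) Let $A$ be the 196560 minimal vectors of the Leech lattice. Then $r=4095$, $V=2^{24}$, and (\ref{Ecub}) gives $N>10^{85}$. Since $|\mathrm{Aut}(\La)|<10^{19}$, (\ref{Ek}) gives $k>10^{66}$.

(ii) Let $A$ be the 4320 minimal vectors of $BW_{16}$. Then $r=135$, $V=2^{12}$ and $N>10^{31}$. Since $|\mathrm{Aut}(\La)|<10^{11}$, we get $k>10^{20}$.

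(iii) For even $n\ge4$, a partition of the complete graph on $n$ points into perfect matchings splits the roots of $D_n$ into $r=n-1$ frames. Translate each of the resulting cubic lattices by half a cube diagonal, so that the walls become $(a,x)\in\ZZ$. The cells are now the alcoves of $D_n$, of volume $2^{2-n/2}/n!$. Thus $\bar V^{-2/n}\sim2r^2/e^2$, which proves the remark following Theorem~\ref{T3}.

\section{Honeycombs with few types of cells}

Throughout this section we have a cubic family with $r\ge2$. For $\lambda\in\La$ let $C_\lambda$ be the cell containing $\lambda$. The number of walls separating a cell from $C_\lambda$ is $\sum_i|Q_i-\lambda|_i$, where $|\cdot|_i$ is the sum of the absolute values of the coordinates in the frame $A_i$. The minimum of this number over $\lambda$ will be called the {\em level} $D$ of the cell.

By Section 2, cells of the same type have the same level. A generic segment crosses walls one at a time, and each crossing changes the level by at most 1. Hence every level up to the maximum occurs, and
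\begin{equation}\label{Elev}
k\ge1+\max D .
\end{equation}

If $0\ne\lambda\in\La$ then $|\lambda|_i\ge2$ for every $i$, since otherwise $\lambda$ would be a common axis. So distinct cells $C_\lambda$ are at least $2r$ walls apart. Consequently a cell that is $j\le r$ walls from $C_0$ has level $j$, and $\max D\ge r$.

We call the family {\em exceptional} if $n=4$ and $(a,b)=\pm\frac12$ whenever $a,b\in A$ come from different frames. Taking $\La_1=\ZZ^4$, the other frames then consist of vectors $(\pm\frac12,\pm\frac12,\pm\frac12,\pm\frac12)$. These contain just two frames, distinguished by the parity of the number of minus signs. So the exceptional families are precisely those in Theorem~\ref{T1}(a).

Let $P$ be the convex hull of $A$. Every point of $A$ is a vertex of $P$.

\begin{lemma}\label{L2}
If $\max D\le r$, the family is exceptional.
\end{lemma}

\paragraph{Proof.}
Follow a generic ray $\{tv:t>0\}$ through its first $r+1$ walls. The cell reached is within $r$ walls of some $C_\lambda$, necessarily with $\lambda\ne0$. Hence $\sum_i|\lambda|_i\le2r+1$. The terms of this sum are at least 2 and all have the parity of $(\lambda,\lambda)$, so all equal 2. If $(\lambda,\lambda)=4$ then $\lambda/2$ is a common axis. Therefore $\lambda=a_i+a_i'$ for each $i$, where $a_i,a_i'\in A_i$ are orthogonal.

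Let $B$ be the set of these $2r$ vectors. We have $(a,\lambda)=1$ for $a\in B$ and $(a,\lambda)\le0$ for the rest of $A$, so $B$ is the vertex set of a face of $P$. The walls separating $C_0$ from $C_\lambda$ are $(a,x)=\frac12$, $a\in B$. Suppose the ray has crossed $s$ of them. Then $(r+1-s)+(2r-s)\le r$, which forces $s=r+1$. We have shown:
\begin{quote}
$(\ast)$ The first $r+1$ walls met by a generic ray are $(a,x)=\frac12$ for the $r+1$ vectors $a\in A$ with the largest values of $(a,v)$, and these vectors lie in one such set $B$.
\end{quote}

The sum $(a_i,v)+(a_i',v)$ is the same for all $i$. So the first $r$ of these walls include exactly one from each lattice. Every cell is a translate by $\La$ of a cell within $r$ walls of $C_0$. It is therefore separated from some $C_\mu$ by at most one wall of each lattice. It follows that the honeycomb of any two of the lattices has $\max D\le2$, and it suffices to treat $r=2$.

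Each $B$ is now a rectangular face of $P$, with one diagonal in each frame. In particular $n\ge3$. Given a 2-face of $P$, choose a generic $v$ close to a vector that exposes it. By $(\ast)$, three of its vertices lie in some $B$. So every 2-face is one of these rectangles.

Every edge of $P$ thus joins some $a\in A_1$ to some $b\in A_2$. If $b,b'$ are the neighbors of $a$ in a rectangle, then
\begin{equation}\label{Erect}
(a,b)+(a,b')=(a,\lambda)=1 .
\end{equation}
Both terms are less than 1, so both are positive. Hence $a$ is adjacent to at most one of each pair $\pm b\in A_2$. A vertex of an $n$-polytope has at least $n$ neighbors, so $a$ has exactly $n$, say $b_1,\ldots,b_n$, and any two of the edges at $a$ span a 2-face. Then (\ref{Erect}) holds for every pair of the $b_j$. As $n\ge3$, all $(a,b_j)=\frac12$. Finally $1=\sum_j(a,b_j)^2=n/4$.~~~$\bsq$

\begin{lemma}\label{L3}
If $r=2$ and all cells of level $2$ have the same type, the family is exceptional.
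\end{lemma}

\paragraph{Proof.}
Let $q_a$ be the integer nearest to $(a,x)$. Summing over one vector from each pair $\pm a\in A$, we have
$$\|Q_1-Q_2\|^2=2\sum q_a^2-\Bigl\|\sum q_a\,a\Bigr\|^2 .$$
The left side is invariant under $\La$ and the right side under $\mathrm{Aut}(A)$, so this number depends only on the type.

Let $ab$ be an edge of $P$. A ray in a direction exposing it enters a cell separated from $C_0$ by just the two walls $(a,x)=\frac12$ and $(b,x)=\frac12$. This cell has level 2, and its invariant is $2-2(a,b)$. So $(a,b)$ has the same value $\rho$ on all edges. A closest pair in $A$ forms an edge, exposed by the sum of the two vectors, and hence $\rho>0$.

As in Lemma~\ref{L2}, it follows that edges join $A_1$ to $A_2$, and that each $a\in A_1$ has exactly $n$ neighbors, which are mutually orthogonal. Thus $n\rho^2=1$. The lattices are commensurable, so $\rho$ is rational. Since $\rho<1$, we have $n\ge4$.

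A 2-face is an equilateral polygon inscribed in a circle, and so is regular. It has an even number of sides, so its angles are at least $90^\circ$. For consecutive vertices $b,a,b'$ with $a\in A_1$, this says that $(b-a,b'-a)=1-2\rho\le0$. Therefore $n=4$ and $\rho=\frac12$.~~~$\bsq$

\paragraph{Proof of Theorem \ref{T1}(a).}
If the family is not exceptional, Lemma~\ref{L2} and (\ref{Elev}) give $k\ge r+2$. When $r=2$, Lemma~\ref{L3} supplies a second type at level 2, so $k\ge5$.

The exceptional family with $r=3$ has $k=4$, by \cite{SB} or Theorem~\ref{T2}. Hence $\max D\le3$, and the proof of Lemma~\ref{L2} shows that any two of its lattices have $\max D\le2$. For such a pair, $(\ast)$ shows that the cells of levels 1 and 2 are translates of those corresponding to the vertices and edges of $P$. Here $P$ is a 4-cube, whose group is transitive on vertices and on edges. So $k=3$.~~~$\bsq$

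\paragraph{Proof of Theorem \ref{T1}(b).}
First let $r=2$. Represent each class of cells modulo $\La$ by a cell exactly $D$ walls from $C_0$, and record its vector $q\in\ZZ^{2n}$ of rounded coordinates. Distinct classes give distinct vectors, and $\sum|q_a|=D$. The weights $50^{-\sum|q_a|}$ add up over $\ZZ^{2n}$ to $(51/49)^{2n}$. Since relative entropy is nonnegative,
$$H\le(\log50)\,\EE D+2n\log\frac{51}{49}<3.913\,\EE D+0.081\,n .$$
On the other hand $V\ge1$, so (\ref{Ecub}) gives
$$H\ge\frac n2\log\frac{2+12/\pi}{e}>0.38\,n .$$
Hence $\EE D>2n/27$.

For general $r$, let $D_{ij}$ be the level of $X$ in the honeycomb of $\La_i$ and $\La_j$. If $\lambda$ attains the minimum defining $D$, then $D_{ij}\le|Q_i-\lambda|_i+|Q_j-\lambda|_j$. Summing over pairs gives $\sum_{i<j}D_{ij}\le(r-1)D$. So $\EE D>rn/27$, and (\ref{Elev}) finishes the proof.~~~$\bsq$

\section{Honeycombs from root systems}

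We use the standard theory of affine Weyl groups \cite[Chap. 4]{Hum}. Let $\alpha_1,\ldots,\alpha_n$ be simple roots, $\theta=\sum_{i\ge1} m_i\alpha_i$ the highest root, and $m_0=1$. The {\em mirrors} $(\alpha,x)\in\ZZ$ divide $\RR^n$ into congruent simplices, the {\em alcoves}. The fundamental alcove $\sA$ is the set where
$$\beta_0=1-(\theta,x),\quad\beta_1=(\alpha_1,x),\quad\ldots,\quad\beta_n=(\alpha_n,x)$$
are all positive. The reflections $s_0,\ldots,s_n$ in its facets generate the affine Weyl group, which is simply transitive on alcoves. For a proper subset $J$ of the nodes, the $s_j$ with $j\in J$ generate a finite group $W_J$. Let $P_J$ be the union of the closed alcoves $w\sA$, $w\in W_J$.

The walls of $\sH=\sH(\Phi)$ are the odd mirrors. Put $M=\{\mu:(\alpha,\mu)\in\ZZ\mbox{ for all }\alpha\in\Phi\}$. As in Section 2, the isometries preserving the set of mirrors form the group $M\rtimes\mathrm{Aut}(\Phi)$, and those preserving $\sH$ form $2M\rtimes\mathrm{Aut}(\Phi)$. The latter include the reflections in even mirrors.

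\paragraph{Proof of Theorem \ref{T2}.}
Let $W$ be the finite Weyl group. The group $M\rtimes W$ is transitive on alcoves. So, modulo $2M$, the alcove containing a random point is distributed as $w(\sA+\mu)$, with $w\in W$ and $\mu\in M/2M$ uniform. Since $w$ is a symmetry of $\sH$, we need only consider the cell containing $\sA+\mu$. Equivalently, we consider the cell of $\sH-\mu$ containing $\sA$.

The facets of $\sA+\mu$ lie in the mirrors $(\alpha_i,x)=(\alpha_i,\mu)$ and $(\theta,x)=1+\sum_{i\ge1} m_i(\alpha_i,\mu)$. Let $J$ index the facets that lie in even mirrors. The parities of the $(\alpha_i,\mu)$ determine $\mu\bmod2M$ and are arbitrary. Hence $J$ runs exactly once through the admissible sets.

For $j\in J$, the reflection $s_j$ preserves $\sH-\mu$ and fixes points of the cell containing $\sA$, so it preserves that cell. The closure of the cell therefore contains $P_J$. Conversely, let $w\in W_J$. Facet $i$ of $w\sA$ lies in a wall if $i\notin J$, and leads to $ws_i\sA\subseteq P_J$ if $i\in J$. So a generic segment in the cell cannot leave $P_J$. Thus the closed cell is $P_J$.

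Suppose the cells for $J$ and $J'$ have the same type. Composing with an element of $W_{J'}$, we obtain an isometry of $\sA$ taking $J$ to $J'$. Conversely, an isometry of $\sA$ permutes the $s_i$, hence the mirrors, and hence the translates $\sH-\mu$. If it takes $J$ to $J'$, it takes the translate labeled $J$ to the one labeled $J'$, so the two cells have the same type. The isometries of $\sA$ are the symmetries of the extended diagram. This proves the general statements.

The extended diagrams of $G_2$ and $E_8$ have no nontrivial symmetries, so there are 4 and 256 types. For $C_3$ the marks are $1,2,2,1$. An admissible set omits exactly one end node, and reversing the diagram pairs the eight sets.

For $D_n$ the odd marks are on the four end nodes. An admissible set contains one or three of these, and so singles out one of them. The symmetries are transitive on end nodes. Those fixing the distinguished node fix all interior nodes, and hence fix the set. So every orbit has size 4.~~~$\bsq$

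\medskip
For example, the orders $|W_J|$ are $12,6,2,2$ for $G_2$, $48,8,4,2$ for $C_3$, and $192,8,6,2$ for $D_4$. These are proportional to the volumes found in \cite{SB}.

\paragraph{Second moments.}
Suppose all roots have norm 2. Since $\sum m_i\beta_i=1$, the centroid $c$ of $\sA$ has $\beta_i(c)=1/((n+1)m_i)$. The centroid of $P_J$ is the projection of $c$ onto the subspace fixed by $W_J$. Therefore the mean squared distance of a point of $P_J$ from its centroid is
\begin{equation}\label{Emom}
u(J)=u_0+\frac{\kappa(J)}{(n+1)^2},\qquad \kappa(J)=\sum_{i,j\in J}\frac{(R_J^{-1})_{ij}}{m_im_j}\,,
\end{equation}
where $R_J$ is the Cartan matrix of $J$ and $u_0$ is the corresponding mean for $\sA$. Note that $\kappa$ is additive over the connected components of $J$.

For $D_4$, (\ref{Emom}) reproduces three of the four second moments in \cite[Table 4]{SB}. For the octahedral pyramid it gives $17/225$ in place of $8/105$, and direct integration confirms this value.

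\section{The $E_8$ lattice as an intersection of fifteen cubic lattices}

Split the roots of $E_8$ into fifteen frames and let each frame span a lattice $\La_i$. Then $\La=2E_8$, and the honeycomb is $\sH(E_8)$ whichever splitting is used. The extended diagram is a path with marks $1,2,3,4,5,6,4,2$, together with a node of mark 3 joined to the 6. A cell of type $J$ has volume $|W_J|/696729600$ and probability $1/256$.

The 256 cells are even pairwise noncongruent. To see this, note that the reflections in the facets of $P_J$ are the conjugates under $W_J$ of the $s_i$, $i\notin J$. The group they generate is normalized by every $s_i$. All the $s_i$ are conjugate, so it is the whole affine Weyl group. Hence an isometry from $P_J$ to $P_{J'}$ permutes the alcoves. After composing with an element of $W_{J'}$ it preserves $\sA$, and so is the identity. Thus $J=J'$.

To find $G$ we sum over components. Let $K$ be a connected set of nodes with $b$ neighbors outside it. If some node of odd mark is neither in $K$ nor adjacent to it, then $K$ is a component of $2^{8-|K|-b}$ admissible sets. Otherwise the number is $2^{9-|K|-b}$ or 0, according as the marks of the neighbors have odd or even sum. This gives Table~\ref{TE}.

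\begin{table}[htb]
$$
\begin{array}{crr|crr|crr}
K & \mbox{No.} & \sum\kappa & K & \mbox{No.} & \sum\kappa & K & \mbox{No.} & \sum\kappa\\[.05in]
A_1&368&52.1956 & A_6&5&15.0724 & D_6&1&3.0971\\
A_2&144&59.9807 & A_7&1&5.4797 & D_7&1&6.1305\\
A_3&64&48.6517 & A_8&1&7.3972 & E_6&2&10.2611\\
A_4&32&39.9533 & D_4&4&2.9211 & E_7&1&13.2972\\
A_5&9&19.5364 & D_5&6&11.6329 & E_8&1&45.2972
\end{array}
$$
\caption{Components of the 256 admissible sets, with their total contributions to $\kappa$. As a check, they contain $1152=9\times128$ nodes in all.}\label{TE}
\end{table}

From the table,
$$\prod_J|W_J|=2^{993}\,3^{305}\,5^{61}\,7^{10},\qquad \sum_J\kappa(J)=340.904\ldots$$
The set $J=E_8$ gives the Voronoi cell of the root lattice, for which $u(J)=929/1620$ \cite{CS} and $\kappa(J)=16307/360$. So $u_0=83/5832$. Then $\bar V^{1/4}=0.018756\ldots$, the average of $u(J)$ is $0.030672\ldots$, and
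$$G=0.2044\ldots$$
For comparison, the $E_8$ lattice itself has $G=0.0716\ldots$.

\section{Conclusions and comments}

Among cubic families with $r\ge2$, the four-cell honeycomb of $D_4$ has no analogue in any other dimension. What does generalize is its description by a Dynkin diagram, with the number of types doubling at each step in the rank.

The dependence on $n$ in Theorem~\ref{T1}(b) may not be the true one. A direct sum of $m$ copies of the two-lattice $D_4$ example has $n=4m$ and $k\le\binom{m+2}{2}$. So for two cubic lattices, in dimensions divisible by 4, the least possible number of types grows at least linearly and at most quadratically. We have not closed this gap, nor the gap between the constants $1/(2e)$ and $2/e^2$ in Section 3.

Theorem~\ref{T1} concerns cubic lattices only. Theorem~\ref{T3} also bounds the number of cells in the honeycombs of \cite{SB} built from $A_2$ and $D_4$, including that of $E_6^\ast$, but we have not enumerated their types.

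\begin{thebibliography}{99}
\bibitem{Beck} J. Beck, On the lattice property of the plane and some problems of Dirac, Motzkin and Erd\H{o}s in combinatorial geometry, {\em Combinatorica} {\bf 3} (1983), 281--297.
\bibitem{CP} P. Cellini and P. Papi, ad-nilpotent ideals of a Borel subalgebra, {\em J. Algebra} {\bf 225} (2000), 130--141.
\bibitem{CS} J. H. Conway and N. J. A. Sloane, Voronoi regions of lattices, second moments of polytopes, and quantization, {\em IEEE Trans. Inform. Theory} {\bf 28} (1982), 211--226.
\bibitem{SPLAG} J. H. Conway and N. J. A. Sloane, {\em Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.
\bibitem{ERS} R. Ehrenborg, M. Readdy and M. Slone, Affine and toric hyperplane arrangements, {\em Discrete Comput. Geom.} {\bf 41} (2009), 481--512.
\bibitem{GKKS} W. Goddard, C. Kenyon, V. King and L. J. Schulman, Optimal randomized algorithms for local sorting and set-maxima, {\em SIAM J. Comput.} {\bf 22} (1993), 272--283.
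\bibitem{GVT} V. K. Goyal, M. Vetterli and N. T. Thao, Quantized overcomplete expansions in $\RR^N$: analysis, synthesis, and algorithms, {\em IEEE Trans. Inform. Theory} {\bf 44} (1998), 16--31.
\bibitem{Hum} J. E. Humphreys, {\em Reflection Groups and Coxeter Groups}, Cambridge Univ. Press, 1990.
\bibitem{Kos} B. Kostant, The set of abelian ideals of a Borel subalgebra, Cartan decompositions, and discrete series representations, {\em Internat. Math. Res. Notices} (1998), 225--252.
\bibitem{Moci} L. Moci, A Tutte polynomial for toric arrangements, {\em Trans. Amer. Math. Soc.} {\bf 364} (2012), 1067--1088.
\bibitem{SB} N. J. A. Sloane and B. Beferull-Lozano, Quantizing using lattice intersections, arXiv:math/0207147 (2002).
\bibitem{Stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, {\em Information and Control} {\bf 2} (1959), 101--112.
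\bibitem{Sut} R. Suter, Abelian ideals in a Borel subalgebra of a complex simple Lie algebra, {\em Invent. Math.} {\bf 156} (2004), 175--221.
\end{thebibliography}

\end{document}
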